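\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\CM}{\mathtt{CM}}
\newcommand{\kn}{\mathbin{\mathsf{k}}}
\newcommand{\ILded}{\vdash_{\mathrm{IL}}}
\newcommand{\msgs}{\mathrm{msgs}}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}
\title{A Short Adequacy Proof for the\\ Logic of Intuitionistic Interactive Proofs\\
(The Proof Modality as an Implication)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that Kramer's Logic of Intuitionistic interactive Proofs (LIiP) is sound and complete for its abstract Kripke-semantics. The same argument yields the finite-model property and decidability. As in Kramer's theorems, the logic is basic LIiP, without application-specific term axioms. The proof rests on one observation: both in the proof system and in every model, ``$M$ proves $\phi$'' is equivalent to ``if the communication medium knows $M$ then $\phi$.'' Together with a substitution for the knowledge atoms, this translates LIiP into Intuitionistic Propositional Logic (IL) and turns every IL-model into an LIiP-model on the same states. Neither a modal canonical model nor a filtration is needed.
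\end{abstract}

\section{Introduction}
\paragraph{Subject matter}
LIiP \cite{Kra13} extends IL with atoms $a\kn M$ (agent $a$ knows message $M$) and with one necessity modality per message. We write $[M]\phi$ for Kramer's $M\pm_{\CM}\phi$, which says that $M$ can prove $\phi$ to the communication medium $\CM$. We also abbreviate $\CM\kn M$ to $k_M$.

\paragraph{Goal}
We want a simple proof of the main theorem of \cite{Kra13}, axiomatic adequacy (Theorem~3 there), along with the finite-model property and decidability (Theorem~4 and Corollary~7 there). We take definitions from that paper, but assume none of its results. The meta-logic is classical.

\subsection{Motivation}
The only earlier proof known to us is Kramer's. It builds a modal canonical model from prime theories, appeals to standard practice for prime extension and the Truth Lemma, and verifies six conditions on the canonical accessibility relations. For finite models it adds a filtration and goes through the six conditions again. This machinery is designed for modalities that add expressive power to their base logic. Those of LIiP add none, so it is enough to work with IL.

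\subsubsection{Intuitionistic Logic (IL)}
\paragraph{Definition}
We write $\ILded$ for derivability in IL, with connectives $\land,\lor,\neg,\to$. An \emph{IL-model} is a non-empty partial order $(S,\sqsubseteq)$ together with an up-set of states for each atom, at which that atom is true. Conjunction and disjunction are evaluated statewise. The formula $\phi\to\psi$ is true at $s$ iff $\psi$ is true at all $t\sqsupseteq s$ at which $\phi$ is true, and $\neg\phi$ is true at $s$ iff $\phi$ is true at no $t\sqsupseteq s$.

\paragraph{Properties}
In an IL-model, each formula is true on an up-set and the theorems of IL are true everywhere \cite{Kri65}. We also use the textbook converse.

\begin{fact}\label{fact:IL}
If $\nvdash_{\mathrm{IL}}\theta$ and $\theta$ has $n$ subformulas, then $\theta$ fails at some state of an IL-model with at most $2^n$ states.
\end{fact}

\noindent
Fact~\ref{fact:IL} involves neither messages nor modalities. It takes the place of the two steps that \cite{Kra13} leaves to standard practice, and Appendix~\ref{app} proves it in full.

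\subsection{Contribution}
Our proof has three steps.
\begin{enumerate}
\item LIiP proves $[M]\phi\leftrightarrow(k_M\to\phi)$ (Lemma~\ref{lem:laws}).
\item In every model, the order and the valuation determine the accessibility relations, in just the way that makes this equivalence true (Lemma~\ref{lem:access}).
\item What remains are the term axioms and the law $\neg\neg k_M$. A substitution for atoms turns these into theorems of IL, while changing no formula up to provable equivalence in LIiP (Definition~\ref{def:translation} and Lemma~\ref{lem:translation}).
\end{enumerate}
Adequacy and the finite-model property then come from a single cycle of implications (Theorem~\ref{thm:main}), which also reduces LIiP to IL in polynomial time.

\subsection{Roadmap}
Section~\ref{sec:syntax} treats the proof system and the translation. Section~\ref{sec:semantics} treats the models and proves the theorem. Section~\ref{sec:conclusion} discusses related work.

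\section{LIiP}
\subsection{Syntactically}\label{sec:syntax}
The next two definitions restate Definitions~1 and~2 of \cite{Kra13}.

\begin{definition}[Language]
Fix a finite set of agents $a$, one of which is $\CM$. Messages and formulas are given by
\begin{align*}
M&::=a\mid B\mid (M,M),\\
\phi&::=P\mid\phi\land\phi\mid\phi\lor\phi\mid\neg\phi\mid\phi\to\phi\mid[M]\phi.
\end{align*}
Here $B$ ranges over application-specific data, if there are any, and $P$ ranges over a denumerable set of atoms that includes every $a\kn M$. We call a message \emph{basic} if it is not a pair.
\end{definition}

\begin{definition}[Axioms and rules]
The axioms of LIiP are all instances of the axioms of IL, the \emph{term axioms}
\[
a\kn a\qquad\text{and}\qquad\bigl((a\kn M)\land(a\kn N)\bigr)\leftrightarrow a\kn(M,N),
\]
and the \emph{modal axioms}
\begin{align*}
&[M]k_M &&\text{(self-knowledge, SK)}\\
&[M](\phi\to\psi)\to([M]\phi\to[M]\psi) &&\text{(K)}\\
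&[M]\phi\to(k_M\to\phi) &&\text{(ET)}\\
&\phi\to[M]\phi &&\text{(MM)}\\
&[M]\phi\to\neg\neg(k_M\land\phi) &&\text{(ID).}
\end{align*}
The rules are \emph{modus ponens} and epistemic antitonicity (EA), which infers $[N]\phi\to[M]\phi$ from $k_M\to k_N$. We write $\vdash\phi$ when $\phi$ is derivable.
\end{definition}

\begin{lemma}[Two deducible laws]\label{lem:laws}\
\begin{enumerate}
\item $\vdash[M]\phi\leftrightarrow(k_M\to\phi)$.
\item $\vdash k_M\leftrightarrow(k_M\lor\neg k_M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, the left-to-right direction is ET. The other direction is derived as follows.
\begin{enumerate}
\item[(i)] $\vdash(k_M\to\phi)\to[M](k_M\to\phi)$\hfill MM
\item[(ii)] $\vdash[M](k_M\to\phi)\to([M]k_M\to[M]\phi)$\hfill K
\item[(iii)] $\vdash(k_M\to\phi)\to[M]\phi$\hfill (i), (ii), SK, IL.
\end{enumerate}
For 2, SK and ID give $\vdash\neg\neg(k_M\land k_M)$. Hence $\vdash\neg\neg k_M$, which refutes the second disjunct.
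\end{proof}

\begin{definition}[Translation into IL]\label{def:translation}
On atoms, define by recursion on messages
\begin{align*}
(a\kn a)^*&:=(a\kn a)\to(a\kn a),\\
(a\kn(M,N))^*&:=(a\kn M)^*\land(a\kn N)^*,\\
k_M^*&:=k_M\lor\neg k_M\qquad\text{for basic $M\neq\CM$,}
\end{align*}
and $P^*:=P$ for every other atom. Extend $^*$ to all formulas by letting it commute with $\land,\lor,\neg,\to$ and setting
\[
([M]\phi)^*:=k_M^*\to\phi^*.
\]
\end{definition}

\noindent
Thus $\phi^*$ contains no modality. When we read it in IL, its atoms are unrelated propositional variables.

\begin{lemma}[Translation]\label{lem:translation}\
\begin{enumerate}
\item $\vdash\phi\leftrightarrow\phi^*$ for every formula $\phi$.
\item $\ILded\neg\neg k_M^*$ for every message $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, the claim for atoms follows by induction on messages: the three displayed clauses are justified by the two term axioms and Lemma~\ref{lem:laws}.2, respectively. Now use induction on $\phi$. The propositional connectives preserve provable equivalence by IL. The formula $[M]\psi$ is equivalent to $k_M\to\psi$ by Lemma~\ref{lem:laws}.1, and hence to $k_M^*\to\psi^*$.

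For 2, use induction on $M$ and the IL-theorems $\neg\neg(p\to p)$, $\neg\neg(p\lor\neg p)$, and $(\neg\neg p\land\neg\neg q)\to\neg\neg(p\land q)$.
\end{proof}

\subsection{Semantically}\label{sec:semantics}
\subsubsection{Concretely}
For a set $D$ of messages, let $\cl_a(D)$ be the least superset of $D\cup\{a\}$ that is closed under pairing and unpairing.

\begin{definition}[Pre-model]
A \emph{pre-model} is an IL-model $(S,\sqsubseteq,V)$ together with a set of messages $\msgs_a(s)$ for each agent $a$ and state $s$, such that
\[
V(a\kn M)=\{\,s\in S\mid M\in\cl_a(\msgs_a(s))\,\}.
\]
It is \emph{dense} if for all $M$ and $s$ there is $t\sqsupseteq s$ in $V(k_M)$, that is, if every $\neg\neg k_M$ is true at all states. Its \emph{concrete accessibility relations} are given by
\begin{equation}\label{eq:concrete}
s\mathrel{R_M}t\quad\text{iff}\quad s\sqsubseteq t\text{ and }t\in V(k_M).\tag{C}
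\end{equation}
\end{definition}

\subsubsection{Abstractly}
The following restates Definition~5 of \cite{Kra13}. As in the completeness proof there, the set of states is arbitrary (see Remark~\ref{rem:states}).

\begin{definition}[Kripke-model]
An \emph{LIiP-model} is a pre-model together with any relations $R_M\subseteq S\times S$, one for each message, that satisfy the following conditions.
\begin{enumerate}
\item[(R1)] If $s\mathrel{R_M}t$ then $t\in V(k_M)$.
\item[(R2)] If $s\in V(k_M)$ then $s\mathrel{R_M}s$.
\item[(R3)] For every $s$ there is $t$ with $s\mathrel{R_M}t$.
\item[(R4)] $R_M\subseteq R_{\CM}={\sqsubseteq}$.
\item[(R5)] If $s\mathrel{R_{\CM}}t$ and $t\mathrel{R_M}u$ then $s\mathrel{R_M}u$.
\item[(R6)] If $V(k_M)\subseteq V(k_N)$ then $R_M\subseteq R_N$.
\end{enumerate}
Satisfaction $s\models\phi$ is defined by the clauses of IL together with
\[
s\models[M]\phi\quad\text{iff}\quad t\models\phi\text{ for all $t$ with }s\mathrel{R_M}t.
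\]
We write $\models\phi$ when $\phi$ is true at all states of all LIiP-models.
\end{definition}

\begin{lemma}[Abstract accessibility is concrete]\label{lem:access}
A pre-model with relations $R_M$ is an LIiP-model if and only if it is dense and \eqref{eq:concrete} holds. Consequently, in every LIiP-model, $[M]\phi$ and $k_M\to\phi$ are true at the same states.
\end{lemma}
\begin{proof}
Assume (R1)--(R6). If $s\mathrel{R_M}t$, then $s\sqsubseteq t$ by (R4) and $t\in V(k_M)$ by (R1). If $s\sqsubseteq t\in V(k_M)$, then $s\mathrel{R_{\CM}}t$ by (R4) and $t\mathrel{R_M}t$ by (R2), so $s\mathrel{R_M}t$ by (R5). This proves \eqref{eq:concrete}, under which (R3) is exactly density.

Conversely, assume density and \eqref{eq:concrete}, and hence (R3). Conditions (R1) and (R6) can be read off \eqref{eq:concrete}, and so can (R4), since $V(k_{\CM})=S$. Conditions (R2) and (R5) follow from the reflexivity and transitivity of $\sqsubseteq$.

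Finally, under \eqref{eq:concrete} the satisfaction clauses for $[M]\phi$ and $k_M\to\phi$ coincide.
\end{proof}

\begin{theorem}[Axiomatic adequacy]\label{thm:main}
For every formula $\phi$, the following are equivalent:
\begin{enumerate}
\item $\vdash\phi$;
\item $\models\phi$;
\item $\phi$ is true at all states of all finite LIiP-models;
\item $\ILded\phi^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{From 1 to 2.} Fix an LIiP-model. By Lemma~\ref{lem:access}, we may read $[M]\psi$ as $k_M\to\psi$ throughout. So every formula is evaluated as in an IL-model, all instances of IL-theorems are true everywhere, and \emph{modus ponens} preserves this property. The term axioms hold by the definition of $\cl_a$. With $k:=k_M$, the axioms SK, K, ET, and MM become the IL-theorems
\begin{gather*}
k\to k,\qquad (k\to(\psi\to\chi))\to((k\to\psi)\to(k\to\chi)),\\
(k\to\psi)\to(k\to\psi),\qquad\psi\to(k\to\psi).
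\end{gather*}
ID becomes $(k\to\psi)\to\neg\neg(k\land\psi)$. This follows in IL from $\neg\neg k$, and so holds by density. The conclusion of EA becomes $(k_N\to\psi)\to(k_M\to\psi)$, which follows in IL from the premise $k_M\to k_N$.

\emph{From 2 to 3.} This is immediate.

\emph{From 3 to 4.} Suppose that $\nvdash_{\mathrm{IL}}\phi^*$. By Fact~\ref{fact:IL}, $\phi^*$ fails at some state of a finite IL-model. Write $\Vdash$ for truth in that model. Keep its states and its order, and put
\[
V(P):=\{\,s\mid s\Vdash P^*\,\},\qquad
\msgs_a(s):=\{\,M\mid s\Vdash(a\kn M)^*\,\}.
\]
Each $V(P)$ is an up-set. By the first two clauses of Definition~\ref{def:translation}, $\msgs_a(s)$ contains $a$, and it contains a pair exactly when it contains both components. Hence $\cl_a(\msgs_a(s))=\msgs_a(s)$, and we have a pre-model. It is dense by Lemma~\ref{lem:translation}.2. By Lemma~\ref{lem:access}, the relations \eqref{eq:concrete} make it an LIiP-model.

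For all $\psi$ and $s$, we have
\[
s\models\psi\quad\text{iff}\quad s\Vdash\psi^*,
\]
by induction on $\psi$. For atoms this is the definition of $V$. The propositional clauses are the same on both sides. For the modality, $s\models[M]\chi$ iff $s\models k_M\to\chi$ iff $s\Vdash k_M^*\to\chi^*$. Therefore $\phi$ fails at some state of this finite LIiP-model.

\emph{From 4 to 1.} LIiP contains IL, so $\vdash\phi^*$. Then $\vdash\phi$ by Lemma~\ref{lem:translation}.1.
\end{proof}

\begin{corollary}[Finite-model property]
A formula that is true at some state of an LIiP-model is true at some state of a finite LIiP-model.
\end{corollary}
\begin{proof}
If $s\models\phi$, then $\neg\phi$ is not valid. By Theorem~\ref{thm:main}, $\neg\phi$ fails at a state $t$ of a finite LIiP-model. So $\phi$ is true there at some $u\sqsupseteq t$.
\end{proof}

\begin{corollary}[Algorithmic decidability]
LIiP is decidable, and indeed decidable in polynomial space.
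\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to decide whether $\ILded\phi^*$, which Fact~\ref{fact:IL} reduces to a finite search. Moreover, each symbol of $\phi$ contributes boundedly many symbols to $\phi^*$, and $\phi^*$ is computable in polynomial time. The space bound follows because IL is decidable in polynomial space \cite{Sta79}.
\end{proof}

\begin{remark}[State spaces]\label{rem:states}
Kramer first introduces states as \emph{input histories}, that is, finite sequences of message receptions, all of which $\CM$ sees. His completeness and finite-model proofs then admit other sets of states, as we do. This is necessary. Let $a\neq\CM$, and let $b\notin\{a,\CM\}$ be a basic message. On histories, $a$ knows $b$ only if $b$ occurs in a message that $a$ has received, so $(a\kn b)\to k_b$ holds everywhere. But this formula is not derivable, since its translation has the form $p\to(q\lor\neg q)$.
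\end{remark}

\begin{remark}[Two steps avoided]
The completeness proof in \cite{Kra13} passes from $\nvdash\phi$ to the consistency of $\{\neg\phi\}$, and the decision procedure there accordingly tests $\neg\phi$ for satisfiability. That inference fails for any underivable instance of $P\lor\neg P$. The finite-model proof there takes the minimal filtration of a partial order to be transitive, which it need not be. The proof above uses neither step, and confirms all three results.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Adequacy, the finite-model property, and decidability of basic LIiP all follow once its modality is recognised as an implication. We make no claim about extensions by further term axioms, such as those for encryption, which \cite{Kra13} also sets aside.

The closest earlier work is Kramer's own. Theorem~2.27 of \cite{Kra13} says that $[M]\phi$ is derivable if and only if $k_M\to\phi$ is. Lemma~\ref{lem:laws}.1 strengthens this to a derivable biconditional, which can therefore be applied inside formulas. The law $\neg\neg k_M$, with the derivation used here, is his Theorem~2.11. His Fact~1.2 is \eqref{eq:concrete} for the particular relation that he constructs on input histories; Lemma~\ref{lem:access} shows that the abstract conditions allow no other. A remark following Corollary~2 of \cite{Kra12} relates derivability of $[M]\phi$, for modality-free $\phi$, to IL-derivability of $\phi$ from $k_M$.

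The general devices are also known. The operator $x\mapsto(k\to x)$ is the open nucleus of locale theory \cite{Joh82}, and is a standard reading of the lax modality \cite{FM97}. Interpretations of lax logic in IL are studied in \cite{FM02,Egl02}, and definitions of intuitionistic epistemic modalities within IL in \cite{Tar19}. The substitution $p\mapsto p\lor\neg p$ is a projective unifier of $\neg\neg p$ in the sense of Ghilardi \cite{Ghi99}. Our contribution is to show that these two devices account for all of LIiP and its models.

\begin{thebibliography}{Kra13}

\bibitem[CZ97]{CZ97}
A.~Chagrov and M.~Zakharyaschev.
\emph{Modal Logic}. Oxford University Press, 1997.

\bibitem[Egl02]{Egl02}
U.~Egly.
Embedding lax logic into intuitionistic logic.
In \emph{Proceedings of CADE-18}. Springer, 2002.

\bibitem[FM97]{FM97}
M.~Fairtlough and M.~Mendler.
Propositional lax logic.
\emph{Information and Computation}, 137(1), 1997.

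\bibitem[FM02]{FM02}
M.~Fairtlough and M.~Mendler.
On the logical content of computational type theory: A solution to Curry's problem.
In \emph{Types for Proofs and Programs}. Springer, 2002.

\bibitem[Ghi99]{Ghi99}
S.~Ghilardi.
Unification in intuitionistic logic.
\emph{The Journal of Symbolic Logic}, 64(2), 1999.

\bibitem[Joh82]{Joh82}
P.T.~Johnstone.
\emph{Stone Spaces}. Cambridge University Press, 1982.

\bibitem[Kra12]{Kra12}
S.~Kramer.
A logic of interactive proofs (formal theory of knowledge transfer).
arXiv:1201.3667, 2012; revised version.

\bibitem[Kra13]{Kra13}
S.~Kramer.
Logic of intuitionistic interactive proofs (formal theory of perfect knowledge transfer).
arXiv:1309.1328, 2013.

\bibitem[Kri65]{Kri65}
S.A.~Kripke.
Semantical analysis of intuitionistic logic I.
In \emph{Formal Systems and Recursive Functions}. North-Holland, 1965.

\bibitem[Sta79]{Sta79}
R.~Statman.
Intuitionistic propositional logic is polynomial-space complete.
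\emph{Theoretical Computer Science}, 9, 1979.

\bibitem[Tar19]{Tar19}
P.~Tarau.
Modality definition synthesis for epistemic intuitionistic logic via a theorem prover.
arXiv:1907.11838, 2019.

\end{thebibliography}

\appendix
\section{Remaining proof}\label{app}
The argument below is the usual finite one for IL (cf.\ \cite[Chapter~2]{CZ97}).

\begin{proof}[Proof of Fact~\ref{fact:IL}]
Let $\Sigma$ be the set of subformulas of $\theta$. Call $w\subseteq\Sigma$ a \emph{state} if, for some formula $\chi$, it is maximal among the subsets of $\Sigma$ that do not derive $\chi$ in IL. Since $\Sigma$ is finite, any subset that does not derive $\chi$ extends to a state that does not derive $\chi$.

A state $w$ is consistent, and by maximality it contains every member of $\Sigma$ that it derives. If $\alpha\lor\beta\in w$, then $\alpha\in w$ or $\beta\in w$: otherwise both $w\cup\{\alpha\}$ and $w\cup\{\beta\}$ would derive $\chi$, and hence so would $w$.

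Order the states by inclusion, and make an atom true at the states that contain it. We show by induction on $\psi\in\Sigma$ that $\psi$ is true at $w$ iff $\psi\in w$. Atoms, conjunctions, and disjunctions are covered by the properties just listed.
\begin{itemize}
\item If $(\alpha\to\beta)\in w$, then every state containing $w\cup\{\alpha\}$ contains $\beta$. If $(\alpha\to\beta)\notin w$, then $w\cup\{\alpha\}$ does not derive $\beta$, by the deduction theorem, and so extends to a state that omits $\beta$.
\item If $\neg\alpha\in w$, then no state contains $w\cup\{\alpha\}$. If $\neg\alpha\notin w$, then $w\cup\{\alpha\}$ is consistent, and so extends to a state.
\end{itemize}
Finally, $\emptyset$ does not derive $\theta$, so some state omits $\theta$. There are at most $2^{|\Sigma|}$ states.
\end{proof}

\end{document}
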